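\documentclass[10pt]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\numberwithin{equation}{section}
\begin{document}

\title[A short proof of strong convergence]{A short proof of strong convergence for strongly monotone mappings in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Strongly monotone, Duality mapping, Lyapunov function, Strong convergence}
\subjclass[2020]{47H05, 47J05, 47J25}

\begin{abstract}
Let $E$ be a smooth and uniformly convex real Banach space, and let $A:E\to E^*$ be a bounded, strongly monotone mapping which has a zero. We give a short, self-contained proof of the theorem of Aibinu and Mewomo that an anchored explicit iteration converges strongly to this zero. One estimate, obtained from Young's inequality, yields both boundedness and convergence. No resolvent is used, and the range condition, uniform smoothness and all conditions linking the two parameter sequences turn out to be unnecessary.
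\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a real Hilbert space and let $A:H\to H$ be monotone, that is, $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in H$. The equation $Ax=0$ includes the minimization of a differentiable convex function. The proximal point algorithm of Martinet \cite{Mar} and Rockafellar \cite{Roc} solves it at the cost of evaluating a resolvent at each step. Explicit methods evaluate only $A$. In a Banach space $E$, a monotone mapping takes its values in the dual space $E^*$, so an explicit step is made in $E^*$ and carried back to $E$ by a duality mapping.

Fix $p>1$ and let $E$ be smooth. The generalized duality mapping $J=J_p:E\to E^*$ is determined by
$$\langle x,Jx\rangle=\|x\|^p,\qquad \|Jx\|=\|x\|^{p-1}.$$
A mapping $A:E\to E^*$
\begin{itemize}
\item[(i)] is \emph{bounded} if it takes bounded sets to bounded sets;
\item[(ii)] is \emph{$\eta$-strongly monotone}, where $\eta>0$, if $\langle x-y,Ax-Ay\rangle\ge\eta\|x-y\|^p$ for all $x,y\in E$;
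\item[(iii)] satisfies the \emph{range condition} if it is monotone and $J+tA$ is onto for every $t>0$.
\end{itemize}
Following work of Chidume and Djitt\'e \cite{CD} on accretive mappings and of Chidume and Idu \cite{CI} on maximal monotone mappings, Aibinu and Mewomo studied the iteration
\begin{equation}\label{iter}
x_{n+1}=J^{-1}\Big(Jx_n-\lambda_n\big(Ax_n+\theta_n(Jx_n-Jx_1)\big)\Big),\qquad n\in\N.
\end{equation}
Their main result is the following, in which $\psi$ is a modulus of continuity of $J^{-1}$ on a sufficiently large ball of $E^*$.

\begin{theorem}\label{AMthm}
Aibinu and Mewomo \cite[Theorem 3.6]{AM}. Let $E$ be a uniformly smooth and uniformly convex real Banach space. Let $A:E\to E^*$ be a bounded, $\eta$-strongly monotone mapping which satisfies the range condition and has a zero. Assume that $\{\lambda_n\},\{\theta_n\}\subset(0,1)$ satisfy
\begin{itemize}
\item[(i)] $\theta_n$ decreases to $0$;
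\item[(ii)] $\sum_n\lambda_n\theta_n=\infty$;
\item[(iii)] $(\theta_{n-1}/\theta_n-1)/(\lambda_n\theta_n)\to0$ and $\sum_n\lambda_n^2<\infty$.
\end{itemize}
For each $x_1\in E$ there are constants $M_0,\epsilon_0>0$, independent of $\{\lambda_n\}$ and $\{\theta_n\}$, such that if $\psi(\lambda_nM_0)\le\epsilon_0$ for all $n$, then the sequence \eqref{iter} converges strongly to the zero of $A$.
\end{theorem}

We have stated the condition on $\psi(\lambda_nM_0)$ in the way it is used in \cite{AM}, as a restriction on the step sizes. Without such a restriction the conclusion is false (Remark \ref{needed}).

The argument of \cite{AM}, which is used again in \cite{AM2,ATM}, compares $x_n$ with the moving point $y_n=(J+\theta_n^{-1}A)^{-1}Jx_1$. It needs the existence of $y_n$, a convergence theorem for resolvents, an estimate of $Jy_n-Jy_{n-1}$, Xu's inequalities in uniformly convex spaces, a lemma on recursive inequalities and a lemma of Kamimura and Takahashi \cite{KT}.

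The purpose of this paper is to prove Theorem \ref{AMthm} with none of these tools. We compare $x_n$ with the zero itself. In the dual space, the term containing $\theta_n$ merely replaces $Jx_n$ by a convex combination of $Jx_n$ and $Jx_1$, so a convex Lyapunov function absorbs it. What remains is a simple alternative: either $x_n$ is near the zero, and then so is $x_{n+1}$, or the Lyapunov function is pushed down. Used at distance $1$, this gives boundedness. Used at small distances, it gives convergence.

The ingredients have earlier sources. For $p=2$, our Lyapunov function and Lemma \ref{key}(i) are due to Alber \cite{Alb}; in general the function is a Bregman distance written in the dual variable, called the Fenchel coupling in \cite{ZMB}. The near-or-far alternative is familiar from the subgradient method with divergent step sums (see Shor \cite{Shor}). Versions of it appear for finite-dimensional mirror descent in Zhou et al.\ \cite{ZMB} and in the boundedness argument of \cite[Theorem 3.5]{AM2}. The case $\theta_n=0$, $p=2$ of \eqref{iter} was treated in $2$-uniformly convex spaces by Diop et al.\ \cite{DSDC}. Explicit schemes for uniformly monotone and generalized $\Phi$-strongly monotone mappings are studied by Sow et al.\ \cite{SNSD} and by Chidume, Nnakwe and Adamu \cite{CNA}. Our contribution is the reduction of the whole of Theorem \ref{AMthm}, for every $p>1$, to the single estimate \eqref{step} below.

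\section{Preliminaries}

From now on, $E$ is a smooth and uniformly convex real Banach space, $p>1$ and $\frac1p+\frac1q=1$. Such a space is reflexive and strictly convex, so $J:E\to E^*$ is a bijection (see Cioranescu \cite{Cio}). Since $\|Jx\|^q=\|x\|^p$, both $J$ and $J^{-1}$ are bounded. Young's inequality gives
\begin{equation}\label{young}
\langle x,v\rangle\le\tfrac1p\|x\|^p+\tfrac1q\|v\|^q,\qquad x\in E,\ v\in E^*.
\end{equation}
For a nonempty bounded set $B\subset E^*$ and $t\ge0$, put
$$\psi_B(t):=\sup\big\{\|J^{-1}u-J^{-1}v\|:\ u\in B,\ v\in E^*,\ \|u-v\|\le t\big\}.$$
This function is finite and nondecreasing. The next lemma is the classical uniform continuity of $J^{-1}$ on bounded sets (see Z\u{a}linescu \cite{Zal}), which is already implicit in the statement of Theorem \ref{AMthm}. We include the usual proof.

\begin{lemma}\label{uc}
$\psi_B(t)\to0$ as $t\to0$.
\end{lemma}

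\begin{proof}
Otherwise there are bounded sequences $\{x_n\}$, $\{y_n\}$ with $Jx_n-Jy_n\to0$ and $\inf_n\|x_n-y_n\|>0$. We may assume that $\|x_n\|\to a$. Then $\|y_n\|\to a$ too, and hence $a>0$. From
$$\|x_n+y_n\|\,\|x_n\|^{p-1}\ge\langle x_n+y_n,Jx_n\rangle=\|x_n\|^p+\|y_n\|^p+\langle y_n,Jx_n-Jy_n\rangle\to2a^p$$
we get $\|x_n+y_n\|\to2a$. Uniform convexity now gives $x_n-y_n\to0$, a contradiction.
\end{proof}

\section{Main Results}

\begin{definition}\label{defV}
For a fixed $z\in E$, define $V:E^*\to\R$ by
$$V(u):=\tfrac1p\|z\|^p-\langle z,u\rangle+\tfrac1q\|u\|^q.$$
\end{definition}

The function $V$ is convex, is bounded on bounded sets, and tends to $\infty$ as $\|u\|\to\infty$. Also $V(Jz)=0$, and $V\ge0$ by \eqref{young}.

\begin{lemma}\label{key}
Let $x\in E$ and $u=Jx$. Then
\begin{itemize}
\item[(i)] $V(u)+\langle x-z,v-u\rangle\le V(v)$ for all $v\in E^*$;
\item[(ii)] $V(u)\le\|u-Jz\|\,\|x-z\|$;
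\item[(iii)] $\|x-z\|\le V(u)/t+\psi_B(t)$ for every $t>0$ and every bounded set $B$ containing $u$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\langle x,u\rangle=\|u\|^q=\|x\|^p$, inequality (i) is a rearrangement of \eqref{young}. Taking $v=Jz$ in (i) gives (ii). For (iii), let $h\in E^*$ with $\|h\|\le1$, and put $y=J^{-1}(u-th)$, so that $\|y-x\|\le\psi_B(t)$. By (i) applied at $y$, and because $V\ge0$,
$$V(u)\ge V(Jy)+t\langle y-z,h\rangle\ge t\langle x-z,h\rangle-t\psi_B(t).$$
Take the supremum over $h$.
\end{proof}

\begin{theorem}\label{main}
Let $E$ be a smooth and uniformly convex real Banach space. Let $A:E\to E^*$ be bounded, and suppose that for some $z\in E$ and $\eta>0$,
\begin{equation}\label{mono}
\langle x-z,Ax\rangle\ge\eta\|x-z\|^p\qquad\text{for all }x\in E.
\end{equation}
For each $x_1\in E$ there are a bounded set $B\subset E^*$ and constants $M_0,\epsilon_0>0$ with the following property. Whenever $\{\lambda_n\},\{\theta_n\}\subset[0,1]$ satisfy
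\begin{itemize}
\item[(i)] $\lambda_n\to0$, $\theta_n\to0$ and $\sum_n\lambda_n=\infty$;
\item[(ii)] $\psi_B(\lambda_nM_0)\le\epsilon_0$ for all $n\in\N$,
\end{itemize}
the sequence \eqref{iter} converges strongly to $z$.
\end{theorem}

\begin{proof}
Choose $r>0$ such that $V(Jx_1)\le r$ and $V(Jx)\le r$ whenever $\|x-z\|\le2$. The set $B:=\{u\in E^*:V(u)\le r\}$ is bounded, so we may put
$$M_0:=1+\sup\big\{\|Ax+\theta(Jx-Jx_1)\|:\ Jx\in B,\ 0\le\theta\le1\big\},\qquad \epsilon_0:=\min\{1,\eta/M_0\}.$$
Write $u_n:=Jx_n$, $V_n:=V(u_n)$ and $\delta_n:=\psi_B(\lambda_nM_0)$. Then \eqref{iter} reads
$$u_{n+1}+\lambda_nAx_n=(1-\lambda_n\theta_n)u_n+\lambda_n\theta_nu_1.$$
Lemma \ref{key}(i) at $x_{n+1}$ and the convexity of $V$ give
$$V_{n+1}+\lambda_n\langle x_{n+1}-z,Ax_n\rangle\le V(u_{n+1}+\lambda_nAx_n)\le(1-\lambda_n\theta_n)V_n+\lambda_n\theta_nr.$$
If $u_n\in B$, then $\|Ax_n\|\le M_0$ and $\|u_{n+1}-u_n\|\le\lambda_nM_0$, so that $\|x_{n+1}-x_n\|\le\delta_n$. By \eqref{mono}, we then have
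\begin{equation}\label{step}
V_{n+1}\le(1-\lambda_n\theta_n)V_n+\lambda_n\theta_nr-\lambda_n\big(\eta\|x_n-z\|^p-M_0\delta_n\big).
\end{equation}

\noindent{\bf Part 1: $u_n\in B$ for all $n$.} This holds for $n=1$. Suppose that $u_n\in B$. If $\|x_n-z\|\le1$, then $\|x_{n+1}-z\|\le1+\delta_n\le2$, and $V_{n+1}\le r$ by the choice of $r$. If $\|x_n-z\|>1$, then $\eta\|x_n-z\|^p\ge\eta\ge M_0\delta_n$, and $V_{n+1}\le r$ by \eqref{step}.

\noindent{\bf Part 2: $x_n\to z$.} Let $K:=\sup_{u\in B}\|u-Jz\|$ and fix $s>0$. By Lemma \ref{uc}, $\delta_n\to0$. Hence there is $N$ such that $\delta_n\le s$ and $\theta_nr+M_0\delta_n\le\frac12\eta s^p$ for $n\ge N$. For each such $n$, one of the following holds:
\begin{itemize}
\item[(a)] $\|x_n-z\|\le s$. Then $\|x_{n+1}-z\|\le2s$, and $V_{n+1}\le2Ks$ by Lemma \ref{key}(ii).
\item[(b)] $\|x_n-z\|>s$. Then $V_{n+1}\le V_n-\frac12\eta s^p\lambda_n$ by \eqref{step}.
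\end{itemize}
Since $V_n\ge0$ and $\sum_n\lambda_n=\infty$, case (a) occurs at some index $m\ge N$. In both cases $V_{n+1}\le\max\{V_n,2Ks\}$, so $V_n\le2Ks$ for all $n>m$. As $s$ is arbitrary, $V_n\to0$. Lemma \ref{key}(iii) now gives $\limsup_n\|x_n-z\|\le\psi_B(t)$ for every $t>0$, and we let $t\to0$.
\end{proof}

\begin{corollary}
Theorem \ref{AMthm} holds for every $p>1$.
\end{corollary}

\begin{proof}
Let $Az=0$. Strong monotonicity gives \eqref{mono} and shows that $z$ is the only zero. Moreover, $\sum_n\lambda_n^2<\infty$ gives $\lambda_n\to0$, and $\sum_n\lambda_n\ge\sum_n\lambda_n\theta_n=\infty$. If $\psi$ is a modulus of continuity of $J^{-1}$ on a ball containing all points within distance $M_0$ of $B$, then $\psi_B(\lambda_nM_0)\le\psi(\lambda_nM_0)\le\epsilon_0$. Thus Theorem \ref{main} applies.
\end{proof}

\begin{corollary}
Let $E$, $A$ and $z$ be as in Theorem \ref{main}, and let $x_1\in E$. There is $\gamma_0>0$ such that the sequence $x_{n+1}=J^{-1}(Jx_n-\lambda_nAx_n)$ converges strongly to $z$ whenever $0\le\lambda_n\le\gamma_0$, $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$.
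\end{corollary}

\begin{proof}
By Lemma \ref{uc}, there is $\gamma_0\in(0,1]$ with $\psi_B(\gamma_0M_0)\le\epsilon_0$. Take $\theta_n=0$ in Theorem \ref{main}.
\end{proof}

\begin{remark}
Nothing is lost through our choice of constants. Part 2 does not use condition (ii), and $r$ can be enlarged at will. Hence, under (i) alone, the sequence \eqref{iter} converges to $z$ if and only if it is bounded.

The particular constants in the proof in \cite{AM} are also admissible. There one takes $\rho$ sufficiently large, defines $M_0$ by a supremum over $\|x\|\le\rho^{1/p}+\|z\|$, and sets $\epsilon_0=\min\{1,\eta\rho/(4M_0)\}$. Put $r=\rho/(2q)$ and $\sigma=(\rho/4)^{1/p}$. Note that $qV(Jx)/\|x\|^p\to1$ as $\|x\|\to\infty$. So for large $\rho$, the set $J^{-1}(B)$ lies in the ball $\|x\|\le\rho^{1/p}$ and contains both $x_1$ and the ball $\|x-z\|\le\sigma+1$. Since $\eta\sigma^p\ge M_0\epsilon_0$, Part 1 applies with the radii $1$ and $2$ replaced by $\sigma$ and $\sigma+1$.
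\end{remark}

\begin{remark}\label{needed}
The step restriction cannot be omitted. Take $E=\R$, $p=2$, $Ax=x+x^3$, $x_1=3$, $\lambda_n=(n+1)^{-2/3}$ and $\theta_n=(n+1)^{-1/4}$. All the other hypotheses of Theorem \ref{AMthm} hold. If $|x_n|\ge3\cdot2^{n-1}$, then $\lambda_nx_n^2\ge9\cdot4^{n-1}/(n+1)\ge4$, and so
$$|x_{n+1}|\ge\lambda_n|x_n|^3-|x_n|-|x_1|\ge2|x_n|.$$
By induction, $|x_n|\to\infty$. Here $\psi(t)=t$, so $\psi(\lambda_nM_0)\le\epsilon_0$ does hold with $M_0=\epsilon_0=1$. Thus the constants must be determined by $A$ and $x_1$, and cannot be chosen to fit the steps.
\end{remark}

\begin{remark}
The proof above avoids two difficulties in \cite{AM}. First, the function $\phi_p$ used there satisfies $\phi_p(x,x)=(p-1)(\|x\|^q-\|x\|^p)$, which takes negative values when $p\ne2$. Definition \ref{defV} uses the weights and exponents of Young's inequality instead. Second, the final recursion there has the error term $p\lambda_n\epsilon_0M_0$, which is neither summable nor $o(\lambda_n\theta_n)$. In \eqref{step} the errors need only be $o(\lambda_n)$. This gain comes from $\eta>0$, and we make no claim about the corollaries in \cite{AM} that concern mappings which are only monotone.
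\end{remark}

\begin{thebibliography}{99}

\bibitem{AM} M.O. Aibinu and O.T. Mewomo, Strong convergence theorems for strongly monotone mappings in Banach spaces, Bol. Soc. Parana. Mat., DOI:10.5269/bspm.37655; arXiv:2008.07888.

\bibitem{AM2} M.O. Aibinu and O.T. Mewomo, On generalized $\Phi$-strongly monotone mappings and algorithms for the solution of equations of Hammerstein type, Int. J. Nonlinear Anal. Appl., DOI:10.22075/ijnaa.2019.16797.1894; arXiv:2008.07851.

\bibitem{ATM} M.O. Aibinu, S.C. Thakur and S. Moyo, Algorithm for solutions of nonlinear equations of strongly monotone type and applications to convex minimization and variational inequality problems, Abstr. Appl. Anal. 2020, Article ID 6579720.

\bibitem{Alb} Ya.I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, 15--50.

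\bibitem{CD} C.E. Chidume and N. Djitt\'e, Strong convergence theorems for zeros of bounded maximal monotone nonlinear operators, Abstr. Appl. Anal. 2012, Article ID 681348.

\bibitem{CI} C.E. Chidume and K.O. Idu, Approximation of zeros of bounded maximal monotone mappings, solutions of Hammerstein integral equations and convex minimization problems, Fixed Point Theory Appl. 2016, Article 97.

\bibitem{CNA} C.E. Chidume, M.O. Nnakwe and A. Adamu, A strong convergence theorem for generalized-$\Phi$-strongly monotone maps, with applications, Fixed Point Theory Appl. 2019, Article 11.

\bibitem{Cio} I. Cioranescu, Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems, Kluwer, Dordrecht, 1990.

\bibitem{DSDC} C. Diop, T.M.M. Sow, N. Djitte and C.E. Chidume, Constructive techniques for zeros of monotone mappings in certain Banach spaces, SpringerPlus 4 (2015), Article 383.

\bibitem{KT} S. Kamimura and W. Takahashi, Strong convergence of a proximal-type algorithm in a Banach space, SIAM J. Optim. 13 (2002), 938--945.

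\bibitem{Mar} B. Martinet, R\'egularisation d'in\'equations variationnelles par approximations successives, Rev. Fran\c{c}aise Informat. Recherche Op\'erationnelle 4 (1970), 154--158.

\bibitem{Roc} R.T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976), 877--898.

\bibitem{Shor} N.Z. Shor, Minimization Methods for Non-Differentiable Functions, Springer, Berlin, 1985.

\bibitem{SNSD} T.M.M. Sow, M. Ndiaye, M. Sene and N. Djitte, Computation of zeros of nonlinear monotone mappings in certain Banach spaces, in: A Collection of Papers in Mathematics and Related Sciences, SPAS, 2018, Chapter 14, DOI:10.16929/sbs/2018.100-03-02.

\bibitem{Zal} C. Z\u{a}linescu, On uniformly convex functions, J. Math. Anal. Appl. 95 (1983), 344--374.

\bibitem{ZMB} Z. Zhou, P. Mertikopoulos, N. Bambos, S. Boyd and P.W. Glynn, On the convergence of mirror descent beyond stochastic convex programming, SIAM J. Optim. 30 (2020), 687--716; arXiv:1706.05681.

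\end{thebibliography}

\end{document}
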